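# SPARE: Accurate Subgraph-level Training Is Intractable without Spare Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subgraph-level training runs a Graph Neural Network (GNN) on several memory-limited devices that never communicate. Its worst-case error depends on the largest share of a neighborhood that any node loses in the partition. We show that spare memory decides whether this quantity can be minimized efficiently. Suppose that an $N$-node graph has a bisection in which every node loses at most a fraction $N^{-c/(\log\log N)^2}$ of its neighbors. Under the Exponential Time Hypothesis, no polynomial-time algorithm can guarantee a worst-node loss noticeably below one half, which a random bisection achieves on our instances. This holds even if nodes may be replicated and each device has room for $N^{0.99}$ extra nodes. In contrast, when every budget may be exceeded by a factor $1+\eta$, our **s**plit, **pa**d and **re**group algorithm (SPARE) comes within a factor $O((\log N/\eta)^7)$ of the best partition. This guarantee covers any number of devices, arbitrary budgets and any network depth.

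## I. Introduction

A GNN predicts at a node by repeatedly aggregating the features of nearby nodes. When the graph is too large for one device, a simple remedy is to give each device a subgraph and let it work alone. This removes all communication, but it also removes part of some neighborhoods.

SUGAR [1] develops this approach for devices with individual memory budgets. It bounds the prediction error by an infinity-norm distance between the full and the partitioned propagation matrices, and concludes that a partitioner should make this distance small. It then runs a degree-weighted version of METIS [3]. As an optional last step, it fills unused memory with neighboring nodes.

However, METIS minimizes a sum over edges, whereas the error bound involves a maximum. The sum is well understood: it has an $O(\log N)$-approximation even when both sides must contain exactly $N/2$ nodes [6]. We know of no comparable result for the maximum. The basic question behind the approach is therefore open: *if the budgets admit a partition that is accurate at every node, can one be found?*

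In this work, we answer this question. Our contributions are the following:

- We prove that with tight budgets the answer is no. Even for two devices, and even when an almost perfect bisection exists, efficient algorithms cannot noticeably beat a random one (Theorem 1). The resulting inapproximability factor is almost polynomial. The strongest published factor that we know for a per-node cut objective is 2 [13].
- We prove that with any constant fraction of spare memory the answer is yes, up to a polylogarithmic factor (Theorem 2). The algorithm spends the spare memory on subgraph expansion.
- We relate our objective to the prediction error with constants that do not depend on the size of the graph or on the width and depth of the network (Lemma 1).

Section II reviews earlier work. Section III states the results and the algorithm, Section IV discusses their implications, and Section V concludes. All proofs are in the Appendix.

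## II. Related Work

Our results draw on three lines of work.

### A. Training on Partitioned Graphs

ClusterGCN [2] builds mini-batches from graph clusters, and SUGAR [1] assigns one subgraph to each device. Other methods compensate for cut edges through server-side correction [4] or restrict communication to gradients [5]. These works do not study the complexity of choosing the partition.

### B. Balanced Partitioning

For the total cut, Räcke [6] gives an $O(\log N)$-approximation with two exactly equal parts. With an unbounded number of parts, exact balance encodes bin packing and allows no finite ratio [7]. That obstruction disappears for two parts. For unequal budgets, logarithmic approximations are known if the budgets may be violated by a constant factor [8], [9].

Papp et al. [10] rule out every finite ratio for communication cost when the optimum may itself replicate nodes. We compare against partitions without replication.

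### C. Per-node Objectives

Puleo and Milenkovic [11] introduced per-node objectives in correlation clustering. Charikar et al. [12] give an $O(\sqrt N)$-approximation for the associated cut problems. Kalhan et al. [13] note a bicriteria $\tilde O(\sqrt N)$-approximation for balanced partitioning, and prove factor-2 hardness for $s$–$t$ cuts.

Deciding whether some bisection lets every node keep half of its neighbors is NP-complete [14], while nearly a quarter can always be kept at nodes of large degree [15]. Neither result addresses graphs in which an almost perfect bisection is promised.

## III. Our Proposed Method

### A. Problem Formulation

Let $\mathcal G=(V,\mathcal E)$ be a simple undirected graph with $N$ nodes. We use mean aggregation with self-loops: $P_{vu}=1/(\deg v+1)$ if $u=v$ or $uv\in\mathcal E$, and $P_{vu}=0$ otherwise. An $L$-layer network computes

$$h_v^{(0)}=x_v,\qquad h_v^{(l+1)}=\mathrm{ReLU}\Big(\sum_u P_{vu}\,h_u^{(l)}W^{(l)}\Big).$$

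We call its inputs *normalized* if $\|x_v\|_2\le1$ and $\|W^{(l)}\|_2\le1$ for all $v$ and $l$.

There are $K\le N$ devices with integer budgets $B_k\in[1,N]$, measured in nodes, and $\sum_kB_k\ge N$. As in [1], a *placement* is a family $V_1,\dots,V_K$ of possibly overlapping sets with union $V$. It has *slack* $\eta$ if $|V_k|\le(1+\eta)B_k$ for all $k$.

For $v\in S\subseteq V$, let $\mathrm{esc}(v,S)$ be the probability that the random walk $P$ started at $v$ leaves $S$ within $L$ steps. Each node is served by the best device that stores it, so we define

$$\mathrm{loss}(v)=\min_{k:\,v\in V_k}\mathrm{esc}(v,V_k),\qquad \epsilon=\max_v\ \mathrm{loss}(v).$$

For $L=1$, the loss is the fraction of the closed neighborhood of $v$ that is missing from its device.

Let $\mathrm{OPT}$ be the least $\epsilon$ over disjoint placements with slack zero. When $\sum_kB_k=N$, every placement with slack zero is disjoint.

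### B. Theoretical Basis

**Error Bound Analysis.** The following lemma shows that $\epsilon$ controls the error of every prediction, for all normalized weights at once.

**Lemma 1.** *Let $v\in S$. Let $z_v$ and $z_v^S$ be the outputs of the same network on $\mathcal G$ and on the subgraph induced by $S$. For normalized inputs,*

$$\|z_v-z_v^S\|_2\le2\,\mathrm{esc}(v,S).$$

*For $L=1$, some normalized inputs give an error of exactly $\mathrm{esc}(v,S)$.*

The proof is in Appendix A.

**Complexity Analysis.** Our main theorem uses the Exponential Time Hypothesis (ETH), which implies that 3-colorability of $n$-vertex graphs cannot be decided in time $2^{o(n)}$ [16].

**Theorem 1.** *Assume ETH and fix $\kappa>0$. Let $K=2$, $B_1=B_2=N/2$ and $L=1$. There is $c>0$ such that, with $\sigma=N^{-c/(\log\log N)^2}$, no polynomial-time algorithm distinguishes the following cases:*

1. *some exact bisection has $\epsilon\le\sigma$;*
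2. *every placement with slack $N^{-\kappa}$ has $\epsilon\ge\frac12-\sigma$.*

*Assuming only that NP has no quasi-polynomial-time algorithms, the same holds with $\sigma=2^{-(\log N)^{1-\theta}}$ for every fixed $\theta\in(0,1)$.*

The proof is in Appendix B. Since $\epsilon$ is easy to evaluate, it is also hard to find a placement with $\epsilon<\frac12-\sigma$ in case 1. The randomized forms of the assumptions exclude randomized algorithms. The value $\frac12$ is optimal for our instances, because a random bisection achieves $\frac12+o(1)$ on them.

The key idea is that one tight budget can enforce two counting constraints. We encode a coloring by a low-degree polynomial map. Each candidate restriction of the map to a line becomes a clique, and each candidate value at a point becomes a much larger clique. The budget then fixes how many cliques of each kind a device holds. A loss below $\frac12-\sigma$ forces every selected line to bring along most of its values. Many lines must therefore share few values, and this yields a coloring.

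The encoding follows the standard algebraic construction of probabilistically checkable proofs, in the form used in [18], and we decode it with the low-degree test of [17]. Smooth algebraic encodings were applied to bisection problems in [19]. Reductions of subexponential size give almost-polynomial gaps in [20], and clique blow-ups appear in [22].

**Approximation Analysis.** A little more memory removes the obstruction.

**Theorem 2.** *Let $1/N\le\eta\le1$. For all budgets and every $L$, SPARE returns a placement with slack $\eta$ such that, with probability at least $3/4$,*

$$\epsilon\le O\big((\log N/\eta)^7\big)\cdot\mathrm{OPT}.$$

*Its running time is polynomial in $N$ and $L$ whenever $\eta$ or $K$ is fixed.*

The proof is in Appendix C. We describe the algorithm next.

### C. Graph Partitioning

Set $\Lambda=\lfloor\log_2N\rfloor+1$ and

$$\beta=\frac\eta5,\quad \zeta=\frac{\beta^2}4,\quad \xi=\frac\zeta\Lambda,\quad T=\Big\lceil\frac{2\Lambda}\xi\Big\rceil,\quad \lambda=\Big\lceil\frac8\xi\ln(10T\Lambda N)\Big\rceil,\quad \rho=\frac{\beta}{80\Lambda\lambda T}.$$

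**a) Splitting.** Let $w_v(a,b)=\sum_{t=0}^{L-1}(P^t)_{va}P_{ab}$ be the expected number of steps from $a$ to $b$ in the walk from $v$. Given a set $S$ and a guess $\tau$, we seek a pseudometric $d:S\times S\to[0,1]$ such that, for every $v\in S$,

$$\sum_{a,b\in S}w_v(a,b)\,d(a,b)\le\tau,\qquad \sum_{u\in S}d(v,u)\ge\xi|S|.\tag{1}$$

This linear program is a per-node form of a spreading metric [23]. If it is infeasible, we *freeze* $S$.

**b) Padding.** Otherwise we use exponential shifts [24]. Each $c\in S$ independently draws an exponential variable $e_c$ of rate $\lambda$. We replace $S$ by the nonempty sets among

$$S_c=\Big\{v\in S:\ e_c-d(c,v)\ge\max_{c'\in S}\big(e_{c'}-d(c',v)\big)-2\rho\Big\}.\tag{2}$$

The margin $2\rho$ makes these sets overlap, and plays the role of subgraph expansion.

**c) Regrouping.** Padding can create several near-copies of one community, and storing them separately could break a budget. After the last split, we therefore repeatedly replace two sets $U,U'$ by their union whenever

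$$|U\cap U'|>\zeta(|U|+|U'|).\tag{3}$$

### D. Putting It All Together

It remains to assign the sets to devices. We treat each set $U$ as a job of size $|U|$ and device $k$ as a machine of speed $B_k$. For fixed $\beta$, the makespan on machines of different speeds has a polynomial-time $(1+\beta)$-approximation [25]. For fixed $K$, dynamic programming finds the optimum.

> **Algorithm 1: SPARE**
>
> For each $\tau\in\{0,1/N,2/N,4/N,\dots\}$ with $\tau\le2$:
>
> 1. Start with the single set $V$.
> 2. For $T$ rounds, solve (1) on every unfrozen set, and either freeze it or replace it using (2). Abandon $\tau$ if a node ever lies in more than $\Lambda$ sets.
> 3. Merge sets until no pair satisfies (3).
> 4. Schedule the sets. Keep the placement if it has slack $\eta$.
>
> Add an arbitrary placement of slack zero to those kept, and return one with the least $\epsilon$.

## IV. Implications

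This work is theoretical and reports no experiments. Table I summarizes what is achievable for two equal devices and one layer, given the promise $\mathrm{OPT}\le\sigma$ of Theorem 1.

**Table I.** Guarantees achievable in polynomial time.

| Objective | Slack | Guarantee |
|---|---|---|
| Average loss | $0$ | $O(\sigma\log N)$, by [6] |
| Worst-node loss | $N^{-\kappa}$ | nothing below $\frac12-\sigma$, under ETH |
| Worst-node loss | $1/\log N$ | $O(\sigma\log^{14}N)$ |
| Worst-node loss | any positive constant | $O(\sigma\log^7N)$ |

The average loss is a weighted cut, with weight proportional to $P_{uv}+P_{vu}$ on the edge $uv$. Degree-based edge weights, such as those of SUGAR, are thus well suited to the average. Theorem 1 shows that under tight budgets no efficient method, with any weights, protects every node. Theorem 2 shows that reserving memory for expansion makes this possible. Theorem 1 also shows that the dependence on $1/\eta$ in Theorem 2 cannot be made polylogarithmic.

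These statements concern agreement with the full-graph network at the same weights, rather than test accuracy on a particular dataset. SPARE may replicate nodes, and we have not optimized its exponent or its running time.

## V. Conclusion

We have shown that partitioning a graph accurately at every node is almost polynomially inapproximable under tight memory budgets. With a small fraction of spare memory, it admits a polylogarithmic approximation for arbitrary budgets. It remains open whether the hardness factor can be made polynomial, and whether the approximation can be obtained in near-linear time.

## Appendix A. Proof of Lemma 1

By induction, all hidden states have norm at most 1. Write $\tilde h$ for the states on the subgraph, and let $\mu_v=\sum_{u\notin S}P_{vu}$. The subgraph aggregates with $\tilde P_{vu}=P_{vu}/(1-\mu_v)$, so $\tilde P_{vu}=P_{vu}+\mu_v\tilde P_{vu}$ for $u\in S$. Hence

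$$\sum_uP_{vu}h_u-\sum_{u\in S}\tilde P_{vu}\tilde h_u=\sum_{u\in S}P_{vu}(h_u-\tilde h_u)+\sum_{u\notin S}P_{vu}h_u-\mu_v\sum_{u\in S}\tilde P_{vu}\tilde h_u.$$

The error $\Delta_l(v)$ after $l$ layers therefore satisfies $\Delta_0=0$ and

$$\Delta_{l+1}(v)\le2\mu_v+\sum_{u\in S}P_{vu}\Delta_l(u).$$

Twice the $l$-step escape probability satisfies this recursion with equality, which proves the upper bound.

For $L=1$, use weight 1 and the scalar feature that is 0 on $S$ and 1 elsewhere. The two outputs are $\mu_v$ and 0. ∎

## Appendix B. Proof of Theorem 1

The proof has three parts:

1. **Lemma 2:** a 3-coloring gives an assignment that passes a system of majority tests almost unanimously.
2. **Lemma 3:** an assignment that passes the tests and meets two counting constraints gives a 3-coloring.
3. **Proposition 1:** a single memory budget enforces both counting constraints.

### B.1 Notation

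A *line* in $\mathbb F_q^k$ is a pair $\ell=(z,w)\in\mathbb F_q^k\times\mathbb F_q^k$, with $\ell(t)=z+tw$. Probabilities over $\ell$ and $t\in\mathbb F_q$ are uniform. We use the Schwartz–Zippel lemma and the following result.

**Low-degree test** (Arora and Sudan [17]). *There is an absolute constant $C_0$ with this property. Let $\psi:\mathbb F_q^k\to\mathbb F_q$, and let each line carry a univariate polynomial $\psi_\ell$ of degree at most $D$. Suppose that*

$$\Pr_{\ell,t}[\psi_\ell(t)=\psi(\ell(t))]\ge\theta\qquad\text{and}\qquad q\ge(2kD/\theta)^{C_0}.$$

*Then $\psi$ agrees with a polynomial of total degree at most $D$ on at least a fraction $(\theta/2)^{C_0}$ of $\mathbb F_q^k$.*

Lines with $w=0$ have probability at most $1/q$, so including them affects only $C_0$.

### B.2 The Test System

Let $H$ be a graph with $n\ge3$ vertices, and let $p\ge n$ be a prime. Choose a prime $q\in[p^C,2p^C]$, where $C$ is a sufficiently large absolute constant. Put

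$$r=\lceil\log_2(n+1)\rceil,\qquad s=2r,\qquad D=6r,\qquad m=2s+2.$$

**Arithmetization.** Name the vertices of $H$ by distinct nonzero strings in $\{0,1\}^r$. For $u=(x,y)\in\{0,1\}^s$, define over $\mathbb F_q$

$$\Gamma_u(a_1,a_2)=\begin{cases}a_1(a_1-1)(a_1-2)&\text{if $x$ is a vertex and }y=0,\\ a_1-a_2&\text{if $x=y$ is a vertex},\\ \big((a_1-a_2)^2-1\big)\big((a_1-a_2)^2-4\big)&\text{if $xy$ is an edge},\\ 0&\text{otherwise.}\end{cases}$$

Let $\Gamma(z,a_1,a_2)=\sum_u\chi_u(z)\Gamma_u(a_1,a_2)$, where $\chi_u$ is the multilinear indicator of $u$. The three nontrivial cases show that $H$ is 3-colorable if and only if there are functions $A_1,A_2:\{0,1\}^r\to\mathbb F_q$ with

$$\Gamma\big((x,y),A_1(x),A_2(y)\big)=0\quad\text{for all }(x,y)\in\{0,1\}^s.\tag{4}$$

A *label* of a line $\ell=(z,w)$ in $\mathbb F_q^s$ is an $m$-tuple $f=(a_1,a_2,g_1,\dots,g_s,b_1,\dots,b_s)$ of polynomials in $t$, each of degree at most $D$, that satisfies the identities

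$$a_1'=\sum_{i\le r}w_ig_i,\qquad a_2'=\sum_{i>r}w_ig_i,\qquad \Gamma(\ell(t),a_1,a_2)=\sum_{i=1}^s\ell_i(t)\big(\ell_i(t)-1\big)b_i.\tag{5}$$

Here a prime mark denotes the formal derivative. Let $J=p^e$ be the least power of $p$ with $J\ge q^{m(D+1)}$. Fix an injection $f\mapsto\hat f$ from labels into $\mathbb F_p^e$.

**Variables.** There are four kinds of Boolean variables:

- a *line variable* $(\ell,f)$ for every line and each of its labels;
- a *point variable* $(z,\alpha)$ for every $z\in\mathbb F_q^s$ and $\alpha\in\mathbb F_q^m$;
- a *hash variable* $(\ell,j,b)$ for every line, every $j\in\mathbb F_p^e$ and every $b\in\mathbb F_p$;
- two *anchors* $o_0,o_1$, which always have values 0 and 1.

A variable with value 1 is called *selected*.

**Tests.** A test consists of a *center* variable and a list of variables, with repetitions allowed. It *passes* if more than half of the list has the same value as the center. The tests are:

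- **(T1)** for every line variable $(\ell,f)$, that center and the list of $(\ell(t),f(t))$ over $t\in\mathbb F_q$;
- **(T2)** for every line variable $(\ell,f)$, that center and the list of $(\ell,j,\langle j,\hat f\rangle)$ over $j\in\mathbb F_p^e$;
- **(T3)** for every line $\ell$, the center $o_0$ and a list consisting of the $pJ$ hash variables of $\ell$ and $J$ copies of $o_1$.

Every list has length at least $p$. The system can be built in time $p^{O(\log^2n)}$.

**Lemma 2.** *If $H$ is 3-colorable, there is an assignment in which at most a fraction $2/p$ of each list differs from its center. It selects exactly one line variable per line, one point variable per point, and one hash variable per pair $(\ell,j)$.*

*Proof.* Extend a solution of (4) to multilinear polynomials $A_1(x)$ and $A_2(y)$. The polynomial $\Gamma(z,A_1,A_2)$ has degree at most $s+4r=D$ and vanishes on $\{0,1\}^s$. Reducing it modulo the polynomials $z_i(z_i-1)$ leaves a multilinear remainder, which must be zero. Thus

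$$\Gamma(z,A_1,A_2)=\sum_iz_i(z_i-1)Q_i\qquad\text{with }\deg Q_i\le D.$$

Put $G_i=\partial_iA_1$ for $i\le r$ and $G_i=\partial_iA_2$ for $i>r$. Let $\Phi=(A_1,A_2,G_1,\dots,G_s,Q_1,\dots,Q_s)$. Then $\Phi\circ\ell$ is a label of every line $\ell$.

Select the variables $(\ell,\Phi\circ\ell)$, the variables $(z,\Phi(z))$, and the hashes of the selected labels. The lists of a selected line variable are then entirely selected.

Any other label agrees with $\Phi\circ\ell$ on at most a fraction $D/q\le1/p$ of the values of $t$. Their hashes agree for a fraction $1/p$ of the values of $j$. Finally, a fraction $2/(p+1)$ of each list in (T3) is selected. ∎

**Lemma 3.** *Suppose that an assignment passes all tests, selects at least $q^{2s}$ line variables, and selects at most $q^s$ point variables. Then $H$ is 3-colorable.*

*Proof.* Put $\delta=1/(16p^6)$ and $\delta'=\frac12(\delta/4)^{C_0}$. Since $s,m,D\le p^{O(1)}$, we can fix $C$ so that the low-degree test applies in dimension $s+m$, with degree $D+1$ and $\theta=\delta/2$, and so that

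$$\frac{s+4(D+1)}q<\frac{\delta\delta'}4.\tag{6}$$

*Step 1: each line has fewer than $p^3$ selected labels.* This is the calculation behind the leftover hash lemma [21]. Suppose that $\ell$ has $\nu\ge1$ selected labels. Let $\pi$ be the law of $(j,\langle j,\hat f\rangle)$, where $j$ is uniform and $f$ is a uniform selected label.

By (T2), $\pi$ gives the selected hash variables mass greater than $\frac12$. By (T3), the uniform law gives them mass less than $\frac12-\frac1{2p}$.

The collision probability of $\pi$ is at most $\frac1J(\frac1\nu+\frac1p)$, so its squared Euclidean distance from the uniform law is at most $1/(J\nu)$. By Cauchy–Schwarz, the total variation distance is at most $\frac12\sqrt{p/\nu}$. Therefore $\frac1{2p}<\frac12\sqrt{p/\nu}$, which gives $\nu<p^3$.

*Step 2: lines and points agree often.* There are $q^{2s}$ lines, so at least a fraction $p^{-3}$ of them have a selected label. Fix one such label $f_\ell$ on each of these lines. By (T1), the variable $(\ell(t),f_\ell(t))$ is defined and selected with probability at least $1/(2p^3)$.

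At most a fraction $1/(4p^3)$ of the points have more than $4p^3$ selected values. At every other point $z$ with a selected value, choose one such value $\phi(z)$ uniformly at random. Since $\ell(t)$ is a uniform point, some outcome gives a partial function $\phi$ with

$$\Pr_{\ell,t}[f_\ell(t)=\phi(\ell(t))]\ge\frac1{4p^3}\cdot\frac1{4p^3}=\delta.\tag{7}$$

Here and below, an equality is false when either side is undefined.

*Step 3: extracting a polynomial map.* We claim that any partial function $\phi$ for which the probability in (7) is at least $\delta/2$ equals some polynomial map of degree at most $D+1$ on at least $\delta'q^s$ points.

Define $\psi$ on $\mathbb F_q^{s}\times\mathbb F_q^m$ by $\psi(z,\omega)=\langle\omega,\phi(z)\rangle$ where $\phi$ is defined, and by $\psi(z,\omega)=\omega_1^{D+2}$ elsewhere. A line in this space is a pair of lines $(\ell,\tilde\ell)$. Give it the polynomial $\langle\tilde\ell(t),f_\ell(t)\rangle$, or zero if $f_\ell$ is undefined.

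These polynomials agree with $\psi$ with probability at least $\delta/2$. The low-degree test yields a polynomial $\Psi$ of degree at most $D+1$ that agrees with $\psi$ on at least a fraction $2\delta'$ of the space.

Hence, for at least a fraction $\delta'$ of the points $z$, the polynomials $\Psi(z,\cdot)$ and $\psi(z,\cdot)$ agree on at least a fraction $\delta'>(D+2)/q$ of their domain. By Schwartz–Zippel they are identical. Comparing degrees shows that $\phi(z)$ is defined. Its $i$-th coordinate equals $\Psi(z,\mathbf e_i)$, where $\mathbf e_i$ is the $i$-th unit vector. This proves the claim.

*Step 4: one map explains many labels.* Apply the claim, erase $\phi$ wherever it equals the resulting map, and repeat while the probability in (7) is at least $\delta/2$. There are at most $1/\delta'$ repetitions, and the erased points account for probability at least $\delta/2$. So one of the maps, $\Phi$, satisfies

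$$\Pr_{\ell,t}[f_\ell(t)=\Phi(\ell(t))]\ge\delta\delta'/2.$$

Lines with $f_\ell\ne\Phi\circ\ell$ contribute at most $(D+1)/q$. By (6), $\Phi\circ\ell$ is a label for at least a fraction $\delta\delta'/4$ of all lines.

*Step 5: decoding.* Write $\Phi=(A_1,A_2,G_1,\dots,G_s,Q_1,\dots,Q_s)$. Evaluating (5) at $t=0$ on these lines gives

$$\sum_{i=1}^sw_i\partial_iA_1(z)=\sum_{i\le r}w_iG_i(z),\qquad \sum_{i=1}^sw_i\partial_iA_2(z)=\sum_{i>r}w_iG_i(z),$$

$$\Gamma(z,A_1(z),A_2(z))=\sum_iz_i(z_i-1)Q_i(z).$$

Each equation has degree at most $s+4(D+1)$ in $(z,w)$. By (6) and Schwartz–Zippel, all three are polynomial identities.

The first gives $\partial_iA_1=0$ for $i>r$. Since $q$ is a prime larger than $D+1$, the polynomial $A_1$ depends only on the first $r$ coordinates. Likewise, $A_2$ depends only on the last $r$. The third identity, restricted to $\{0,1\}^s$, is now (4). ∎

### B.3 From Tests to Memory Budgets

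**Proposition 1.** *Fix $\kappa>0$. From $H$ and $p$ one can build, in time $p^{O_\kappa(\log^2n)}$, a graph of minimum degree at least $p$ with the following properties for $L=1$ and two budgets of $N/2$.*

1. *If $H$ is 3-colorable, some exact bisection has $\epsilon\le2/p$.*
2. *Otherwise, every placement with slack $N^{-\kappa}$ has $\epsilon\ge\frac12-\frac1p$.*

*Proof.* Let $R$ be the number of variables plus the sum, over all tests, of $\sum_{i=0}^{y}(y+i+1)$, where $y$ is the length of the list. Put $\mathsf a=3R^2$ and $\mathsf b=(R+1)\mathsf a$. The construction uses a multiplier $Z$, fixed below.

*Cliques.* Each variable becomes a clique. Its size is $RZ$ for a hash variable, $\mathsf aZ$ for a line variable, and $\mathsf bZ$ for a point variable.

*Probes.* For every test with list length $y$, and every $i\in\{0,\dots,y\}$, create $Z$ *probe* nodes. Join each probe to one node in the clique of each list entry, and to $i$ nodes in the clique of the center. Use no clique node twice. This is possible because there are at most $RZ$ such edges.

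The probes and the nodes of the hash cliques are called *light*. There are at most $2R^2Z$ light nodes.

*Anchors.* Let $n_0Z$ be the number of nodes outside the anchor cliques, and put

$$n_*=q^{2s}(RJ+q+J+2)\le2R^2,\qquad n_1=\mathsf bq^s+\mathsf aq^{2s}+n_*,\qquad \mathsf u=10(n_0+n_1).$$

Give $o_1$ a clique of size $(\mathsf u-n_1)Z$ and $o_0$ a clique of size $(\mathsf u-n_0+n_1)Z$. Both sizes are at least $0.9\,\mathsf uZ\ge RZ$, and $N=2\mathsf uZ$.

Finally, take $Z=(4\mathsf u)^{\lceil1/\kappa\rceil}$, so that $N^{-\kappa}\le1/(4\mathsf u)$. The claims about running time and minimum degree follow from the construction. We number the two devices 0 and 1.

*Proof of 1.* Place each clique according to the assignment of Lemma 2, and each probe with its center. Device 1 receives its anchor, $q^s$ point cliques, $q^{2s}$ line cliques and $n_*Z$ light nodes. This is exactly $\mathsf uZ$ nodes. A probe loses at most $2/p$. A clique node has at most one neighbor outside its clique, and so loses at most $1/p$.

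*Proof of 2.* Suppose that a placement with slack $N^{-\kappa}$ has $\epsilon<\frac12-\frac1p$. We show that $H$ is 3-colorable.

Each device holds at most $\mathsf uZ+Z/4$ nodes, and hence at least $\mathsf uZ-Z/4$. At most $Z/2$ nodes lie on both devices. Call the other nodes *private*.

Suppose that a clique of size $M\ge pZ$ has private nodes on both devices. A private node on the device holding fewer of them has loss at least

$$\frac{M-Z/2}{2(M+1)}\ge\frac12-\frac1p,$$

a contradiction. Thus the private nodes of each clique lie on one device, which then holds the whole clique. Give the variable the number of that device as its value. The two anchor cliques do not fit together, so we may number the devices so that the anchors have their required values.

Next, suppose that a test fails, so that only $k\le y/2$ of its $y$ entries agree with the center. Consider its $Z$ probes with $i=y-2k$. Their closed neighborhoods are disjoint, so one of these neighborhoods consists entirely of private nodes. That probe has exactly $y-k$ neighbors on each device. Its loss is

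$$\frac{y-k}{2(y-k)+1}\ge\frac12-\frac1p,$$

again a contradiction. Hence all tests pass.

Finally, let $n_P$ and $n_L$ be the numbers of selected point and line variables. Device 1 holds its anchor and these cliques, together with at most $2R^2Z+Z/2$ further nodes. Comparing its size with $\mathsf uZ$ gives

$$\big|\mathsf b(n_P-q^s)+\mathsf a(n_L-q^{2s})\big|\le2R^2+1<\mathsf a.$$

Since $|n_L-q^{2s}|\le R$, we obtain $\mathsf b|n_P-q^s|<(R+1)\mathsf a=\mathsf b$. Therefore $n_P=q^s$, and then $n_L=q^{2s}$. By Lemma 3, $H$ is 3-colorable. ∎

### B.4 Choice of Parameters

Logarithms are in base 2. Proposition 1 gives $p\le N\le p^{C_\kappa\log^2n}$ for a constant $C_\kappa$.

Take $p=\Theta(2^{\sqrt n})$ with $p\ge2^{\sqrt n}$. Then $\log\log N\ge\frac12\log n$, and so

$$\log p\ge\frac{\log N}{4C_\kappa(\log\log N)^2}.$$

With $c=1/(8C_\kappa)$, we get $2/p\le p^{-1/2}\le\sigma$ for large $n$. An algorithm that distinguishes the two cases in polynomial time would decide 3-colorability in time $2^{O(\sqrt n\log^2n)}$, contradicting ETH.

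For the second statement, take $\log p=\Theta(\log^a n)$ for a large constant $a$. The reduction is then quasi-polynomial, and $\log p=\Omega((\log N)^{a/(a+2)})$. Choosing $a/(a+2)>1-\theta$ completes the proof of Theorem 1. ∎

Since the minimum degree is at least $p$, Hoeffding's inequality and a union bound show that a random bisection has $\epsilon\le\frac12+O(\sqrt{\log N/p})=\frac12+o(1)$ with high probability.

## Appendix C. Proof of Theorem 2

If $\mathrm{OPT}>\frac12$, any placement satisfies the bound, so assume otherwise. Since $\mathrm{OPT}$ is either zero or at least $1/N$, some guess satisfies $2\,\mathrm{OPT}\le\tau\le4\,\mathrm{OPT}$. We analyze this guess.

Fix an optimal partition $V_1^*,\dots,V_K^*$. Divide the devices into $\Lambda$ *classes* according to the interval $[2^{i-1},2^i)$ containing their budget.

### C.1 Replication

First consider the $T$ rounds without the rule that abandons $\tau$. Let $X$ be the number of sets in one application of (2) that contain a given node $v\in S$. As in [24],

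$$\Pr[X>j]\le(1-e^{-2\lambda\rho})^j.$$

To see this, condition on the $(j+1)$-st largest score $e_c-d(c,v)$ and on which $j$ centers exceed it. Their excesses are independent, and each stochastically dominates an exponential variable of rate $\lambda$. The event $X>j$ requires all of them to be at most $2\rho$.

Thus $X$ is dominated by a geometric variable on $\{1,2,\dots\}$ with parameter $e^{-2\lambda\rho}$. A geometric sum of independent geometric variables is geometric, and the parameters multiply. So the final number $M_v$ of sets containing $v$ is dominated by a geometric variable with parameter $e^{-\gamma}$, where $\gamma=2\lambda\rho T=\beta/(40\Lambda)$. In particular,

$$\Pr[M_v>\Lambda]\le\gamma^\Lambda,\qquad \mathbb E[M_v-1]\le2\gamma.$$

The following three events hold together with probability at least $3/4$.

- **(E1)** Every $M_v$ is at most $\Lambda$. This fails with probability at most $N\gamma^\Lambda\le1/20$.
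- **(E2)** For each class, the union $Y$ of its optimal parts satisfies $\sum_{v\in Y}M_v\le(1+\beta/2)|Y|$. By Markov's inequality and a union bound, this fails with probability at most $1/10$.
- **(E3)** The first $T\Lambda N$ shifts are at most $\xi/8$. This fails with probability at most $T\Lambda Ne^{-\lambda\xi/8}\le1/10$.

Assume all three from now on. The number of sets containing a node never decreases during the rounds. Hence $\tau$ is not abandoned, and (E3) covers every shift drawn.

### C.2 Error

Suppose that $S\ni v$ is split, and let $c$ have the largest score at $v$. By the triangle inequality, $S_c$ contains every $u\in S$ with $d(u,v)\le\rho$.

A walk from $v$ that stays in $S$ but leaves $S_c$ therefore has $d$-length greater than $\rho$. By (1) and Markov's inequality, this has probability at most $\tau/\rho$.

Following these children from $V$ for at most $T$ rounds, we reach a final set $S\ni v$ with $\mathrm{esc}(v,S)\le T\tau/\rho$. Merging and scheduling only enlarge this set. Since $T,\lambda=O(\Lambda^2/\eta^2)$,

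$$\epsilon\le\frac{T\tau}\rho=\frac{80\Lambda\lambda T^2}{\beta}\,\tau=O\big((\Lambda/\eta)^7\big)\cdot\mathrm{OPT}.$$

### C.3 Memory

*Every final set is frozen.* If $v\in S_c$, comparison with the center $v$ in (2) gives $d(c,v)\le e_c+2\rho\le\xi/2$. The second constraint of (1), applied at $c$, then gives

$$\xi|S|\le\tfrac\xi2|S|+|S\setminus S_c|.$$

So each split shrinks the size by a factor $1-\xi/2$ or better. Since $N(1-\xi/2)^T<1$, every final set is frozen.

*Every frozen set lies mostly in one optimal part.* Let $d^*(a,b)$ be 1 if $a$ and $b$ lie in different optimal parts, and 0 otherwise. By the strong Markov property, an $L$-step walk changes part at least $j$ times with probability at most $\mathrm{OPT}^j$. The expected number of changes is thus at most $2\,\mathrm{OPT}\le\tau$.

Hence $d^*$ satisfies the first constraint of (1) on every set. On a frozen set $S$ it must violate the second, so $|S\setminus V_k^*|<\xi|S|$ for some $k$. Call $k$ the *color* of $S$.

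*Merging respects colors.* By (E1), a union $U$ of final sets of color $k$ satisfies

$$|U\setminus V_k^*|\le\xi\Lambda|U|=\zeta|U|.\tag{8}$$

If $U$ and $U'$ have different colors, every common node lies outside the optimal part of at least one of them. Then (8) contradicts (3). By induction, only sets of the same color are merged. Call the sets that remain after merging *groups*.

*Large groups fit on their own device.* Call a group of color $k$ *large* if its size exceeds $\beta B_k$, and *small* otherwise. Suppose that the large groups of color $k$ have total size greater than $(1+\beta)B_k$. Take a minimal subfamily with this property. Let $\Sigma$ be its total size and $j$ its cardinality, so that $j<1/\beta+2\le2/\beta$.

No pair of groups satisfies (3), so their union has at least $\Sigma-(j-1)\zeta\Sigma$ nodes. By (8), it has at most $B_k+\zeta\Sigma$ nodes. Thus

$$\Sigma\le\frac{B_k}{1-j\zeta}\le\frac{B_k}{1-\beta/2}\le(1+\beta)B_k,$$

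a contradiction.

*Small groups fit within their class.* By (8) and (E2), the groups whose colors belong to a class $\mathcal C$ have total size at most

$$\frac{1+\beta/2}{1-\zeta}\sum_{k\in\mathcal C}B_k\le(1+\beta)\sum_{k\in\mathcal C}B_k.$$

Place every large group on the device of its color. Then place each small group on a device of its class whose current load is below $(1+\beta)B_k$. Such a device exists by the last inequality. Budgets within a class differ by a factor less than 2, so every final load is at most $(1+3\beta)B_k$.

This schedule is used only in the analysis. Its existence implies that step 4 of Algorithm 1 finds loads of at most $(1+\beta)(1+3\beta)B_k\le(1+\eta)B_k$.

### C.4 Running Time

For each of $O(\log N)$ guesses, the algorithm solves at most $T\Lambda N$ linear programs of polynomial size, performs at most $\Lambda N$ merges, and solves one scheduling problem. The shifts enter only through comparisons, so their bits can be drawn as needed. The value of $\epsilon$ is computed from powers of submatrices of $P$. This completes the proof of Theorem 2. ∎
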